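# Causal Mixtures Against Arbitrary Random Coefficients: Three Exceptions and a Convex Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A drug may act on one part of a population and not on another, and the data rarely say who is who. Causal mixture models capture this by making each variable a finite mixture of linear regressions on its causes. Discovery relies on the anticausal direction fitting worse. The number of classes is unknown, however, and an anticausal model with ever more classes might close the gap. We determine when it does. We assume one independent mixing variable per node, noise that has a density but is otherwise arbitrary, and that on no edge the strongest effect occurs with both signs. As competitors we admit all linear models with random coefficients, where the slopes and intercept of a node may have any joint law. A cause-effect pair can then be reversed if and only if it belongs to one of three explicit families: Gaussian, gamma, or generalized hyperbolic secant with total shape at least one. The causal graph is identifiable if and only if it has no edge of this kind. In that case it can be recovered from samples by infinite-dimensional convex programs that need neither EM nor a number of classes.

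## 1 Introduction

Causal effects differ between individuals, often for reasons that nobody recorded. Mameche, Kalofolias and Vreeken (2025) propose to turn this into a source of information. In their causal mixture models, a latent class selects the linear mechanism of each variable. For Gaussian noise and almost all parameters, they argue that the resulting asymmetry orients the edges. Their score caps the number of classes and requires a maximum likelihood oracle, which they conjecture can be replaced by Expectation Maximization (EM).

This leaves open whether the asymmetry belongs to the distribution or comes from the cap. Suppose that an exposure $X$ is $\mathrm{Gamma}(p)$. Responders have the outcome $Y=X+A$ with independent $A\sim\mathrm{Gamma}(q)$, and non-responders have an unrelated $\mathrm{Gamma}(p+q)$ outcome. There are two classes and nothing is Gaussian. Yet among responders $X=DY$, where $D$ is beta distributed and independent of $Y$. The data are therefore explained equally well by an effect of $Y$ on $X$ that varies continuously across individuals, and anticausal mixtures approach them as the number of classes grows. Comparing finite mixtures with one another does not reveal such failures.

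**Unrestricted Competitors** We compare a causal mixture with all random-coefficient models at once. Suppose that the mixing variables are independent across nodes, the noise has densities, and each edge has a unique slope of largest modulus. We prove the following.

1. We list all reversible pairs (Theorem 3.2). Besides a Gaussian family and the example above there is exactly one more, and it has a sharp shape threshold.
2. We give a necessary and sufficient condition for identifying the whole graph (Theorem 3.4).
3. Under this condition, a convex relaxation of mixture fitting recovers the graph from samples (Theorem 4.1).

No moment, smoothness or faithfulness assumption is needed. All proofs are in the appendix.

## 2 Causal Model

We call $Y$ a *random-coefficient regression* on a vector $X$ if, possibly on a larger probability space,

$$Y=A+B^\top X,\qquad (A,B)\perp\!\!\!\perp X .$$

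The joint law of $(A,B)$ is arbitrary. We call the regression a *finite mixture* if $B$ takes finitely many values, each with positive probability. These values are the *classes*. The noise $A$ includes the intercept and may have a different law in each class.

A *random-coefficient model* on a directed acyclic graph (DAG) $\mathcal G$ with node set $V$ is a system

$$X_j=A_j+B_j^\top X_{\mathrm{Pa}_j},\qquad j\in V,$$

in which the pairs $(A_j,B_j)$ are mutually independent. We make two assumptions on the true model and neither of them on its competitors.

**Assumption 1** (Causal Mixture)**.** Every $B_j$ takes finitely many values, and $A_j$ has a density in each class. Every parent has a nonzero coefficient in some class.

This is the factorization that Mameche et al. (2025, Assumption 1) use for their score, with Gaussian noise replaced by arbitrary noise. It excludes mixing variables that are shared by several nodes.

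**Assumption 2** (Unique Extreme Effect)**.** On each edge, exactly one value of the coefficient has the largest modulus.

Assumption 2 fails only if the largest modulus occurs with both signs. It holds for almost all coefficients, and whenever an effect never changes sign. Classes with no effect are allowed.

Edges with coefficient zero can always be added to a model. We therefore call $\mathcal G$ *identifiable* if it is contained in the graph of every random-coefficient model with the same distribution.

**Problem 1.** *Under Assumptions 1 and 2, decide when $\mathcal G$ is identifiable, and in that case recover it from i.i.d. samples.*

## 3 Theory

We need two convolution semigroups, both indexed by a shape $p>0$. The first is $\mathrm{Gamma}(p)$, with unit scale. The second is the generalized hyperbolic secant law $\mathrm{Hyp}_\vartheta(p)$ with $|\vartheta|<\pi$, which we call *hyperbolic*. Its density is proportional to $e^{\vartheta x}|\Gamma(p/2+ix)|^2$. For $\vartheta=0$ its characteristic function is $\cosh(s/2)^{-p}$.

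**Definition 3.1** (Exceptional Pair)**.** A finite mixture $Y=A+BX$ with $\mathbb P(B\ne0)>0$ is *exceptional* if, after separate invertible affine changes of $X$ and $Y$, it has one of the following forms. The class weights are arbitrary.

| Type | Law of $X$ | Slopes | Law of $A$ given $B=b$ |
|---|---|---|---|
| Gaussian | $\mathcal N(0,1)$ | in $(-1,1)$ | $\mathcal N(0,1-b^2)$ |
| Gamma | $\mathrm{Gamma}(p)$ | in $\{0,1\}$ | $\mathrm{Gamma}(q)$ if $b=1$, $\mathrm{Gamma}(p+q)$ if $b=0$ |
| Hyperbolic, $p+q\ge1$ | $\mathrm{Hyp}_\vartheta(p)$ | in $\{0,1\}$ | $\mathrm{Hyp}_\vartheta(q)$ if $b=1$, $\mathrm{Hyp}_\vartheta(p+q)$ if $b=0$ |

**Theorem 3.2** (Reversible Mixtures)**.** *Let $(X,Y)$ have a density on $\mathbb R^2$. Let $Y$ be a finite mixture of regressions on $X$ whose slope of largest modulus is unique and nonzero. Then $X$ is a random-coefficient regression on $Y$ if and only if the pair is exceptional.*

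In particular, under these hypotheses a non-Gaussian cause with two distinct nonzero effects can never be mistaken for the effect.

For pairs with densities, the theorem contains two classical results. Constant slopes in both directions give the two-variable Darmois–Skitovich theorem. A constant forward slope with a zero backward intercept gives the gamma characterization of Lukacs (1955).

The simplest hyperbolic case is as follows. If $X$ and $A$ are independent with density $1/\cosh(\pi x)$ and $Y=X+A$, then $X=C+DY$ with $C$ logistic, $D$ uniform, and $C,D,Y$ independent.

The proof first shows that reversibility forces all moments to exist. Conditional expectation then maps the orthogonal polynomials of $Y$ to those of $X$. In degree $n$, a class with slope $b$ enters with weight $b^n$, so high degrees separate the classes. The extreme class fixes the recurrence of the polynomials up to exponentially small errors. Any other class with a nonzero slope creates an error that no three-term recurrence can absorb, unless the pair is of Gaussian type.

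We now turn to graphs. A set of nodes is *ancestral* if it contains the parents of all its members.

**Definition 3.3** (Exceptional Edge)**.** An edge $i\to j$ is *exceptional* if some topological order lists a set $S$, then $i$, then $j$, and there are affine functions $\ell_i,\ell_j$ such that

$$\big(X_i-\ell_i(X_S),\;X_j-\ell_j(X_S)\big)$$

is an exceptional pair independent of $X_S$.

The parent of an exceptional edge must have a single class, with Gaussian, gamma or hyperbolic noise.

**Theorem 3.4** (Identifiability)**.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *No edge of $\mathcal G$ is exceptional.*
2. *For every ancestral set $W$ and every $i\in W$, the variable $X_i$ is a random-coefficient regression on $X_{W\setminus i}$ exactly when $i$ has no child in $W$.*
3. *$\mathcal G$ is identifiable.*

Mameche et al. (2025) use Gaussian noise with one variance per node. In that setting, call a node *mixed* if it has at least two components that differ in coefficients or intercept.

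**Corollary 3.5.** *In this Gaussian setting, under Assumptions 1 and 2, $\mathcal G$ is identifiable if every edge has a mixed endpoint.*

## 4 Algorithm

Fitting a fixed number of classes is a nonconvex problem, whereas fitting an arbitrary coefficient law is convex. Theorem 3.4 says when this relaxation still finds the graph.

**Convex Score** Let $\mathrm{dist}(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over closed half-spaces. For $R\subseteq S$ and $j\notin S$, define

$$\Delta_P(j;R,S)=\inf_\Pi\ \mathrm{dist}\big(P_{S\cup j},\,P_S\otimes\Pi\big).$$

Here $P_S\otimes\Pi$ is the law of $(X_S,\,A+B^\top X_R)$ for independent $X_S\sim P_S$ and $(A,B)\sim\Pi$. The infimum runs over all laws $\Pi$, and the objective is convex in $\Pi$.

**Structure Search** We remove sinks one at a time, using the empirical law $\hat P$ and a tolerance $\varepsilon$. This takes $|V|^2$ convex programs.

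> **Algorithm 1.** Set $W\leftarrow V$. While $W\neq\emptyset$:
> 1. Choose $j\in W$ minimizing $\Delta_{\hat P}(j;W\setminus j,W\setminus j)$.
> 2. Set $W\leftarrow W\setminus j$.
> 3. Add $i\to j$ for each $i\in W$ with $\Delta_{\hat P}(j;W\setminus i,W)>2\varepsilon$.

Let $\gamma$ be the smallest positive value of $\Delta_P(j;R,S)$ over ancestral sets $S\cup j$, or $1$ if there is none.

**Theorem 4.1** (Discovery)**.** *Suppose that Assumptions 1 and 2 hold and that no edge is exceptional. For ancestral $W$, the score $\Delta_P(j;W\setminus j,W\setminus j)$ is zero if $j$ is a sink of $W$ and at least $\gamma$ otherwise. Given $N$ samples and $\delta\in(0,1)$, set*

$$\varepsilon=C_0\sqrt{(|V|+\log(1/\delta))/N},$$

*where $C_0$ is a universal constant. If $4\varepsilon<\gamma$, Algorithm 1 returns $\mathcal G$ with probability at least $1-\delta$.*

The gap $\gamma$ depends on the true distribution, but it holds against any number of anticausal classes. This is why the score needs no complexity penalty. The programs are infinite-dimensional, and we make no claim about their running time.

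## 5 Related Work

For constant coefficients, identifiability rests on the theorem of Darmois (1953) and Skitovich (1953). Shimizu et al. (2006) treat non-Gaussian noise, and Hoyer et al. (2008) allow some nodes to be Gaussian. Mesters et al. (2026) weaken independence to mean independence and obtain generic results, since backward conditional means are rarely linear. That observation also rules out a backward random-coefficient model for typical distributions, but it does not say which distributions remain.

**Mixtures and Causal Discovery** The closest work is Mameche et al. (2025). Hu et al. (2018) and Liu et al. (2025) derive differential equations that reversible mixtures of additive noise models would satisfy, without listing their solutions. Kumar et al. (2024) study mixtures of Gaussian interventional distributions. Mazaheri et al. (2023) recover the Markov equivalence class of a large sparse graph under a global latent class. Hulsman et al. (2026) identify regimes under exponential-family noise. Several of these settings allow nonlinearity or shared classes, which ours does not. All of them compare finite mixtures with finite mixtures.

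**Random Coefficients** Beran and Hall (1992) and Beran and Millar (1994) estimate the coefficient law when the direction is known, and our score follows the minimum-distance approach of the latter. Thompson et al. (2026) learn graphs with Gaussian random effects from data with known clusters. Conditioning down to a pair and removing sinks follow Peters et al. (2014).

**Characterization Theorems** The laws in Definition 3.1 are the continuous members of the class of Meixner (1934). For a single sum of independent variables, their link with polynomial regression is classical [Laha and Lukacs, 1960; Eagleson, 1964; Lancaster, 1975]. The Gaussian family appears in Sarmanov and Bratoeva (1967). Our tail bound adapts an idea of Lancaster (1960), and we encode polynomials as differential operators as in Marcus et al. (2022). To our knowledge, the classification with several classes and the threshold $p+q\ge1$ are new.

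## 6 Conclusion

Under Assumptions 1 and 2, the asymmetry of a causal mixture survives arbitrary latent variation of the coefficients in the competing model, with three explicit exceptions. Away from these exceptions, the graph can be found without estimating the classes. Efficient solvers for the convex score and an extension to shared mixing variables remain open.

## A Preliminaries

**Lemma A.1.** *Let $Y=A+B^\top X$ be a finite mixture, where $X$ has a density. The law of $(A,B)$ is unique among finite mixtures. If the conditional law of $Y$ does not depend on $X_i$, then $B_i=0$ almost surely.*

*Proof.* The conditional characteristic function is $\sum_b\mathbb E[e^{itA};B=b]\,e^{itb^\top x}$. For $t\ne0$, these exponentials in $x$ are linearly independent on every set of positive measure. This gives uniqueness. For the second claim, fix the other coordinates at a typical value and apply uniqueness to the regression on $X_i$. ∎

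**Orthogonal Polynomials** A law with a density and all moments has monic orthogonal polynomials satisfying

$$xP_n=P_{n+1}+a_nP_n+c_nP_{n-1},\qquad c_n>0\quad(n\ge1).$$

We have $\|P_n\|^2=c_1\cdots c_n$. The coefficients $a_n,c_n$ are rational functions of the moments, with products of positive Hankel determinants as denominators. The zeros $x_1,\dots,x_n$ of $P_n$ are the eigenvalues of the Jacobi matrix, so for every real $m$,

$$\sum_i x_i=\sum_{k<n}a_k,\qquad \sum_i(x_i-m)^2=\sum_{k<n}(a_k-m)^2+2\sum_{1\le k<n}c_k.\tag{1}$$

**Fact A.2** [Meixner, 1934; Chihara, 1978; Morris, 1982]**.** *Suppose that a law with a density and all moments satisfies $a_n=\theta n+m$ and $c_n=n(\tau(n-1)+v)$ for all $n$. Then it is Gaussian ($\theta=\tau=0$), an affine image of a gamma law ($\theta^2=4\tau>0$), or an affine image of a hyperbolic law ($\theta^2<4\tau$). In the last two cases the shape is $v/\tau$, and the scale and $\vartheta$ depend only on $(\theta,\tau)$. The cumulant generating function has derivative $m+vz(t)$, where*

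$$z'=1+\theta z+\tau z^2,\qquad z(0)=0.$$

*Conversely, all these laws have such recurrences. They are infinitely divisible and determined by their moments.*

## B Proof of Theorem 3.2

In Sections B.1 to B.5 we assume that the pair is reversible. Coupling the two representations conditionally on $(X,Y)$, we may write

$$Y=A+BX,\quad (A,B)\perp\!\!\!\perp X,\qquad X=C+DY,\quad (C,D)\perp\!\!\!\perp Y.$$

Let $\mu,\nu$ be the densities of $X,Y$. Let $w_b=\mathbb P(B=b)$, and let $g_b$ be the density of $A$ on $\{B=b\}$, which has mass $w_b$. By Lemma A.1 the two variables are dependent, so $\mathbb P(D\neq0)>0$. The letters $c,L$ denote positive constants that may change from line to line.

### B.1 Moments

**Lemma B.1.** *If $b\ne0$ is a slope, then $1/b$ is not an isolated point of the support of $D$.*

*Proof.* Suppose that it is, and rescale $X$ so that $b=1$. Put $g=g_1$, and let $h$ be the density of $Y-X=-C$ on $\{D=1\}$. Writing the density of $(X,Y-X)$ in both ways gives, almost everywhere,

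$$\mu(x)\,[g(u)+e(x,u)]=\nu(x+u)\,[h(u)+\tilde e(x,u)].\tag{2}$$

Here $e(x,u)=\sum_{b'\ne1}g_{b'}(u+(1-b')x)$ is integrable in $x$. The term $\tilde e\ge0$ comes from $\{D\ne1\}$ and is set to zero where $\nu(x+u)=0$. For a bounded interval $I$,

$$\int_I\!\int\tilde e\,dx\,du\le\int\mathbb P\big((1-D)y-C\in I,\ D\ne1\big)\,dy=\mathbb E\Big[\frac{|I|}{|1-D|};D\ne1\Big]<\infty .$$

So for almost every $u$, both error terms are integrable in $x$ and (2) holds for almost every $x$.

Choose two such values $u_1\ne u_2$ with $h(u_1)>0$ and $g(u_2)>0$. We may assume $g(u_1)h(u_2)\le h(u_1)g(u_2)$, because otherwise all four numbers are positive and we can exchange $u_1$ and $u_2$. Put $s=u_2-u_1$. Equation (2) at $(x,u_2)$ and at $(x+s,u_1)$ gives

$$\mu(x)\le\mu(x+s)\,\frac{[h(u_2)+\tilde e(x,u_2)]\,[g(u_1)+e(x+s,u_1)]}{g(u_2)\,h(u_1)}\le\mu(x+s)\exp f(x),$$

where $f(x)=L[\tilde e(x,u_2)+e(x+s,u_1)]$ is integrable. For almost every $x$, both $\sum_kf(x+ks)$ and $\sum_k\mu(x+ks)$ converge. Iterating the inequality then gives $\mu(x)=0$ almost everywhere, a contradiction. ∎

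**Lemma B.2.** *The variables $X,Y,A,C,D$ have all moments, and $\mathbb EY^{2n}\le e^{O(n\log n)}$.*

*Proof.* By Lemma B.1, $D$ is not concentrated on the finite set consisting of $0$ and the reciprocals of the nonzero slopes. Hence there is an event $\mathcal A$ of positive probability, determined by $(C,D)$, on which $C$ is bounded and $|D|$ and all $|1-bD|$ are bounded away from zero.

We have $X=C+DY$ and $A=(1-BD)Y-BC$. So for large $t$,

$$\mathbb P(\mathcal A)\,\mathbb P(|Y|>t)\le\mathbb P(|X|>ct)\,\mathbb P(|A|>ct).$$

Restricting to a nonzero slope and bounded $A$ gives $\mathbb P(|X|>t)\le L\,\mathbb P(|Y|>ct)$. Also $|A|\le|Y|+L|X|$. Thus $G(t)=\mathbb P(|Y|>t)$ satisfies $G(t)\le L\,G(ct)^2$ for large $t$, with $c<1$.

Choose a large $t_1$ with $LG(t_1)\le1/2$. Then $LG(t_1c^{-k})\le2^{-2^k}$ for all $k$. So $Y$ has a stretched exponential tail, which proves the claims for $Y$, $X$ and $A$. Finally, $C+Dy$ has all moments for two different values of $y$, and hence so do $C$ and $D$. ∎

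### B.2 Orthogonal Polynomials

Rescale $X$ so that the extreme slope is $1$, and translate $Y$ so that $\mathbb E[A\mid B=1]=0$. Let $\rho<1$ be the largest modulus of the other slopes, with $\rho=0$ if there are none. Let $P_n$ and $Q_n$ be the monic orthogonal polynomials of $X$ and $Y$.

The conditional expectations $Tf(x)=\mathbb Ef(A+Bx)$ and $T^*f(y)=\mathbb Ef(C+Dy)$ are adjoint, and neither raises the degree of a polynomial. Hence $TQ_n$ is orthogonal to all polynomials of lower degree, and likewise $T^*P_n$. This gives

$$TQ_n=\beta_nP_n,\qquad T^*P_n=\mathbb E[D^n]\,Q_n,\qquad \beta_n\|P_n\|^2=\mathbb E[D^n]\,\|Q_n\|^2,\tag{3}$$

where $\beta_n=\mathbb E[B^n]=w_1+O(\rho^n)$.

**Lemma B.3.** *The zeros of $Q_n$ have modulus at most $e^{o(n)}$.*

*Proof.* Take independent copies of $(A,B)$ and $(C,D)$, and put $A'=A+BC$ and $B'=BD$. Then $T^*Tf(y)=\mathbb Ef(A'+B'y)$. This operator is a positive semidefinite contraction, and $Q_n$ is an eigenvector with eigenvalue $s_n=\mathbb E[B'^n]$. Thus $s_n\in[0,1]$, and $r=\|B'\|_\infty=\|D\|_\infty$ lies in $(0,1]$.

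For even $k$ we claim that

$$2(s_k-s_{k+1})\ \ge\ s_k-s_{k+2}=\mathbb E[B'^k(1-B'^2)]\ \ge\ r^ke^{-o(k)}.$$

The first inequality follows from $2(1-B')\ge1-B'^2$. The second can fail only if $r=1$ and $1$ is isolated in the support of $|B'|$, and hence of $|D|$. In that case Lemma B.1 gives $\mathbb P(D=1)=0$. Since $-1$ is not a slope, $\mathbb P(B'=1)=0<\mathbb P(B'=-1)$. Then $s_n<0$ for large odd $n$, which is impossible.

Write $Q_n=y^n-e_1(n)y^{n-1}+e_2(n)y^{n-2}-\cdots$. The eigenvalue equation gives

$$(s_{n-1}-s_n)\,e_1(n)=n\,\mathbb E[A'B'^{n-1}],$$

$$(s_{n-2}-s_n)\,e_2(n)=(n-1)\,e_1(n)\,\mathbb E[A'B'^{n-2}]-\tbinom n2\mathbb E[A'^2B'^{n-2}].$$

So $|e_1(n)|\le e^{o(n)}$ for odd $n$, and $|e_2(n)|\le e^{o(n)}(1+|e_1(n)|)$ for even $n$.

Let $\Sigma_n=e_1(n)^2-2e_2(n)$ be the sum of the squared zeros. By (1) it is increasing, and for even $n$,

$$\Sigma_{n-1}\le\Sigma_n-a_{n-1}^2=e_1(n-1)^2+2a_{n-1}e_1(n-1)-2e_2(n)\le e^{o(n)}(1+|a_{n-1}|).$$

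Since $a_{n-1}^2\le\Sigma_{n+1}$, the numbers $l_k=\log(1+\Sigma_k)$ satisfy $l_k\le o(k)+\frac12l_{k+2}$ for odd $k$. Iterating gives $l_k=o(k)$, provided that $l_k$ grows at most polynomially.

To check this, take a set $E\subset[-R,R]$ of positive measure on which $\nu\ge c$. At least half of $E$ is at distance at least $|E|/4n$ from every zero of $Q_n$. So any zero $y^*$ with $|y^*|>R$ satisfies

$$\mathbb EY^{2n}\ge\|Q_n\|^2\ge\tfrac12c|E|\,(|y^*|-R)^2\,(|E|/4n)^{2n-2}.$$

Lemma B.2 now gives $l_n=O(n\log n)$. ∎

### B.3 The Extreme Class

We work with sequences $f_n(t)$ of formal power series. An identity between such sequences means that each coefficient agrees for all large $n$. We write $f\preceq\lambda$ if each coefficient of $f_n$ has modulus at most $\lambda^ne^{o(n)}$ for large $n$. These rates multiply under products. They are preserved by shifts of $n$, by polynomial factors in $n$, and, when $\lambda<1$, by tail sums.

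Write $P_n=\Phi_n^X(\partial)x^n$, where $\Phi_n^X$ is a polynomial of degree at most $n$ with constant term $1$. Define $\Phi^Y_n$ from $Q_n$ in the same way. For either variable, put

$$\Lambda_n=\log\Phi_n,\qquad u_n=\Phi_{n+1}/\Phi_n,\qquad \sigma_n=c_n/n .$$

We have $x\,\Phi(\partial)x^n=\Phi(\partial)x^{n+1}-\Phi'(\partial)x^n$ and $x^n=\partial x^{n+1}/(n+1)$. The three-term recurrence is therefore equivalent, modulo $t^{n+2}$, to

$$t\Lambda_n'+(n+1)(u_n-1)+a_nt+\sigma_nt^2/u_{n-1}=0.\tag{4}$$

Let $M_b(t)=\sum_k\mathbb E[A^k;B=b]\,t^k/k!$. Write $M_1=w_1e^K$, so that $K=\kappa t^2/2+\cdots$ with $\kappa=\operatorname{Var}(A\mid B=1)>0$. The slope zero contributes only a constant to $TQ_n$. Hence (3) gives, modulo $t^n$,

$$\beta_n\Phi_n^X(t)=\sum_{b\ne0}b^nM_b(t/b)\,\Phi_n^Y(t/b).\tag{5}$$

Lemma B.3 gives $\Phi^Y\preceq1$, and then (5) gives $\Phi^X\preceq1$. So for both variables $\Lambda_n$ and $u_n^{\pm1}$ are $\preceq1$, and by (4) so are $a_n$ and $\sigma_n$.

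Define $\eta_n=\Lambda_n^X-\Lambda_n^Y-K$. By (5), $\eta\preceq\rho$. Subtracting (4) for $Y$ from (4) for $X$ yields

$$tK'+\mathcal E_n=(a_n^Y-a_n^X)\,t+(\sigma_n^Y-\sigma_n^X)\,t^2/u^Y_{n-1},\tag{6}$$

where

$$\mathcal E_n=t\eta_n'+(n+1)u_n^Y\big(e^{\eta_{n+1}-\eta_n}-1\big)+\sigma_n^Xt^2\big(e^{\eta_{n-1}-\eta_n}-1\big)/u_{n-1}^Y\ \preceq\ \rho .$$

Thus $a_n^Y-a_n^X\to0$ and $\sigma_n^Y-\sigma_n^X\to\kappa$. Moreover, $1/u^Y_{n-1}$ is obtained from the left side of (6) by deleting its linear term and dividing by its quadratic term. Put $u=\kappa t/K'$. Since $\kappa>0$, we conclude:

$(\ast)$ Each coefficient of $\log(u^Y_{n-1}/u)$ is a fixed smooth function, vanishing at zero, of finitely many coefficients of $\mathcal E_n$.

Let $\zeta_n^Y=-\sum_{k\ge n}\log(u_k^Y/u)$ and $\zeta^X_n=\zeta^Y_n+\eta_n$. For both variables we then have

$$\Lambda_n=n\log u+U+\zeta_n,$$

with fixed series $U^Y$ and $U^X=U^Y+K$. By $(\ast)$, for every $\lambda\le\rho$,

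$$\eta\preceq\lambda\quad\Longrightarrow\quad\zeta^X,\zeta^Y\preceq\lambda.\tag{7}$$

Insert this expansion into (4). The coefficients of $t$ and $t^2$ show that $a_n$ and $\sigma_n$ differ from affine functions

$$\bar a_n=\theta n+m,\qquad\bar\sigma_n=\tau(n-1)+v$$

by terms with the same rate as $\zeta$. An affine function of $n$ that tends to zero vanishes. Hence $n\log u+U$ solves (4) exactly, for every $n$, with the coefficients $\bar a_n,\bar\sigma_n$.

By (6), the parameters $\theta,\tau,m$ are the same for both variables, and $v^Y=v^X+\kappa$. The part of the exact equation that is linear in $n$ reads $tu'/u+u-1+\theta t+\tau t^2/u=0$. With $z=t/u$, this says

$$K'=\kappa z,\qquad z'=1+\theta z+\tau z^2.\tag{8}$$

If $u=1$, then $\theta=\tau=0$ and $U=-mt-vt^2/2$. In this case the zeros satisfy $\sum_i(x_i-m)^2=vn(n-1)+o(1)$. By (1) this sum is at least $2c_1$, so $v>0$ for both variables.

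### B.4 The Other Classes

For a slope $b\ne0,1$, define

$$F_b(t)=M_b(t/b)\,e^{U^Y(t/b)-U^X(t)},\qquad\omega_b(t)=u(t/b)/u(t).$$

Then (5) becomes

$$e^{\eta_n}-1=\frac1{\beta_n}\sum_{b\ne0,1}b^n\Big[F_b\,\omega_b^n\,e^{\zeta_n^Y(t/b)-\zeta_n^Y(t)}-w_b\Big].\tag{9}$$

Call $b$ *neutral* if $\omega_b=1$ and $F_b=w_b$. Since $0<|b|<1$, the condition $\omega_b=1$ is equivalent to $u=1$.

Let $\lambda$ be the largest modulus of a slope $b\neq0,1$ that is not neutral, or $0$ if there is none. If $\zeta^Y\preceq\lambda'\le\rho$, then (9) gives $\eta\preceq\max(\lambda,\rho\lambda')$. Alternating this with (7), we obtain

$$\eta,\ \zeta^X,\ \zeta^Y\ \preceq\ \max(\lambda,\rho^k)\qquad\text{for every }k\ge1.\tag{10}$$

**Lemma B.4.** *Every slope $b\ne0,1$ is neutral.*

*Proof.* Suppose that $\lambda>0$. By (10), the sequences $\eta,\zeta^X,\zeta^Y$ are $\preceq\lambda$. Say that a sequence has a *leading part* if it equals

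$$\lambda^nZ_\lambda(n)+(-\lambda)^nZ_{-\lambda}(n)$$

up to an error $\preceq\lambda'$ with $\lambda'<\lambda$, where $Z_{\pm\lambda}$ are series in $t$ whose coefficients are polynomials in $n$. Leading parts are unique. Shifts of $n$, polynomial factors and tail sums preserve their existence.

Fix a slope $b$ of modulus $\lambda$ that is not neutral. By (9), $\eta$ has a leading part, and its $b$-component is $(F_b\omega_b^n-w_b)/w_1$. All quadratic terms are $\preceq\lambda^2$. So the formula for $\mathcal E_n$ and $(\ast)$ show that $\mathcal E$, $\zeta^Y$ and $\zeta^X$ have leading parts. The $b$-components of the last two satisfy

$$Z^X(n)-Z^Y(n)=(F_b\,\omega_b^n-w_b)/w_1.\tag{11}$$

Linearize (4) around the exact solution of Section B.3. Its first two coefficients show that $a_n-\bar a_n$ and $\sigma_n-\bar\sigma_n$ have leading parts. Thus, for either variable, $Z=\sum_{j\ge1}Z_j(n)t^j$ satisfies

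$$(n+1)\,u\,[bZ(n+1)-Z(n)]+t\,\partial_tZ(n)-\frac{\bar\sigma_nt^2}{u}\,[Z(n)-Z(n-1)/b]=\pi_1(n)\,t+\pi_2(n)\,\frac{t^2}{u}\tag{12}$$

for some polynomials $\pi_1,\pi_2$. Since $b\neq1$, the coefficient of $t^j$ in either bracket has the same degree in $n$ as $Z_j$.

*First, $u=1$.* Let $k\ge0$ bound the degrees of $Z_1$ and $Z_2$. The coefficients of $t$ and $t^2$ in (12) give $\deg\pi_1,\deg\pi_2\le k+1$. Suppose that $\deg Z_i\le k$ for all $i<j$. Then the coefficient of $t^j$ shows that

$$(n+1)[bZ_j(n+1)-Z_j(n)]+jZ_j(n)$$

has degree at most $k+1$, so $\deg Z_j\le k$. The coefficients on the left of (11) therefore have bounded degree.

If $\omega_b=1+\alpha t^i+\cdots$ with $\alpha\ne0$, then the coefficient of $t^{il}$ in $F_b\omega_b^n$ has leading term $w_b\alpha^ln^l/l!$, for every $l\geq1$. These degrees are unbounded. Hence $\omega_b=1$ and $u=1$.

*Second, $Z=0$.* Now $\bar\sigma_n=v>0$, and for $j\ge3$ equation (12) reads

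$$(n+1)[bZ_j(n+1)-Z_j(n)]+jZ_j(n)=v\,[Z_{j-2}(n)-Z_{j-2}(n-1)/b].$$

If $Z_{j-2}\ne0$, then $Z_j\ne0$ and $\deg Z_j=\deg Z_{j-2}-1$. Degrees cannot decrease forever, so $Z=0$ for both variables. By (11), $b$ is neutral, a contradiction. ∎

### B.5 Exact Laws

**Lemma B.5.** *For both variables, $a_n=\bar a_n$ and $c_n=n\bar\sigma_n$ for all $n$.*

*Proof.* We first prove this for large $n$. By (4), it suffices that the coefficients of $t$ and $t^2$ in $\zeta_n$ eventually vanish. If $\rho=0$, this follows from (7).

Let $\rho>0$, so that $u=1$ by Lemma B.4. Write $|f|_j$ for the largest modulus among the coefficients of $t,\dots,t^j$ in $f$. Put $h_n=\zeta^Y_{n+1}-\zeta^Y_n$ and $\chi_n=|\zeta^Y_n|_4$. By neutrality, (9) gives $|\eta_n|_j\le L\rho^n|\zeta_n^Y|_j$ for $j\le4$. Then (6) gives

$$|h_{n-1}|_2\le L|\mathcal E_n|_4\le Ln\rho^n\big(\chi_n+\chi_{n+1}+|h_{n-1}|_2\big).$$

For large $n$, the last term can be absorbed on the left. Next, the coefficients of $t^3$ and $t^4$ in (4) give

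$$|h_n|_4\le L\big(\chi_n/n+|h_{n-1}|_2+|h_n|_2\big)\le(L/n)\max(\chi_n,\chi_{n+1},\chi_{n+2}).$$

Hence $\chi_n\le2\max(\chi_{n+1},\chi_{n+2})$ for large $n$, and so $\chi_n\le2^k\sup_{l\ge n+k}\chi_l$ for every $k$. By (10) with $\lambda=0$, the right side tends to zero as $k\to\infty$. Thus $\chi_n=0$ and $|\eta_n|_4=0$ for large $n$, as required.

Now let $\bar P_n=(u^ne^{U^X})(\partial)x^n$. These monic polynomials obey the recurrence with coefficients $\bar a_n$ and $n\bar\sigma_n$ for all $n$. So $R_n=P_n-\bar P_n$ obeys it for large $n$.

Suppose that $R_n\neq0$ and $\deg R_n\ge\deg R_{n-1}$ for one large $n$. From then on, the degree rises by one at each step and the leading coefficient stays the same. For some fixed $j$, the coefficient of $x^{n-j}$ in $R_n$ is then a nonzero constant. This contradicts $\zeta^X\preceq\rho$.

So for each large $n$, either $R_n=0$ or its degree is smaller than that of $R_{n-1}$. Hence $R_n=0$ eventually. Dividing $P_{n+1}$ by $P_n$ determines $a_n$, $c_n$ and $P_{n-1}$, so the equality propagates down to $n=0$. The same argument applies to $Q_n$. ∎

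By Fact A.2, the centered laws of $X$ and $Y$ belong to one Gaussian, gamma or hyperbolic convolution semigroup, with variances $v^X$ and $v^X+\kappa$. By (8), the noise in the class $b=1$ has the moments of the member with variance $\kappa$, and so it has that law.

If there is a slope $b\ne0,1$, then $u=1$ and the semigroup is Gaussian. The equation $F_b=w_b$ then says that the noise in this class is $\mathcal N(m-bm,\ v^Y-b^2v^X)$.

In every class with $b\ne0$, the variable $Y$ thus has its marginal law. By subtraction, the same holds for $b=0$. The pair therefore has a form listed in Definition 3.1, except possibly for the restriction $p+q\ge1$.

### B.6 Which of These Pairs Are Reversible

Gaussian pairs are symmetric in $X$ and $Y$, and hence reversible. In the other two types the class is independent of $Y$, and the class $b=0$ is reversed by $(C,D)=(X,0)$. In the gamma type, the class $b=1$ is reversed by $C=0$ and $D=X/Y\sim\mathrm{Beta}(p,q)$.

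Consider the hyperbolic class $b=1$, with any $p,q>0$. The conditional law of $X$ given $Y$ does not depend on $\vartheta$, so take $\vartheta=0$. Its characteristic function $\varphi_y(s)$ is proportional, as a function of $s$, to

$$\int e^{-i\omega y}\cosh\!\big(\tfrac{s+\omega}2\big)^{-p}\cosh\!\big(\tfrac \omega2\big)^{-q}\,d\omega.$$

Substitute $\xi=1/(1+e^\omega)$ and put $\alpha=(p+q)/2$. Euler's integral for the hypergeometric function gives

$$\varphi_y(s)=e^{-ps/2}\,{}_2F_1(p,\alpha+iy;2\alpha;1-e^{-s}).$$

Applying Euler's integral with the first two parameters exchanged gives

$$\varphi_y(s)=e^{-ps/2}\int_0^1\big(1-\xi(1-e^{-s})\big)^{-\alpha-iy}\,\mathrm{Beta}_{p,q}(d\xi).$$

For $s\ne0$, substitute $1-\xi(1-e^{-s})=e^{-sr}$. The real exponential factors cancel. With $\ell(s)=(s/2)/\sinh(s/2)$, we obtain

$$\varphi_y(s)=\int_0^1e^{isry}\,\psi_r(s)\,\mathrm{Beta}_{p,q}(dr),\qquad\psi_r(s)=\ell(s)^{p+q-1}\,\ell(rs)^{1-p}\,\ell((1-r)s)^{1-q}.\tag{13}$$

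*Suppose that $p+q\ge1$.* Choose $p'\in[0,p]$ and $q'\in[0,q]$ with $p'+q'=1$. Then

$$\psi_r(s)=\ell(rs)^{q'}\,\ell((1-r)s)^{p'}\Big(\frac{\ell(s)}{\ell(rs)}\Big)^{p-p'}\Big(\frac{\ell(s)}{\ell((1-r)s)}\Big)^{q-q'}.$$

The product formula for $\sinh$ gives

$$\log\ell(s)=\int_0^\infty(\cos sx-1)\,\frac{2\,dx}{x(e^{2\pi x}-1)}.$$

Since $1/(e^{2\pi x}-1)$ decreases, both $\ell(s)$ and $\ell(s)/\ell(rs)$ are infinitely divisible characteristic functions for $0<r<1$. So $\psi_r$ is a characteristic function. Draw $D\sim\mathrm{Beta}(p,q)$ and then $C$ according to $\psi_D$. By (13), this reverses the class.

*Suppose that $p+q<1$* and that the whole pair has a backward representation $(C,D)$. Since $\nu>0$ everywhere, continuity gives, for all $s$ and $y$,

$$\mathbb Ee^{is(C+Dy)}=w_1\varphi_y(s)+(1-w_1)\,\mathbb Ee^{isX}.$$

Apply Fourier uniqueness in $y$ for each rational $s\neq0$. By (13), for almost every $r\in(0,1)$, the function $\psi_r$ is the characteristic function of $C$ given $D=r$. It is even and analytic in $|s|<2\pi$. Therefore $\psi_r(ix)=\mathbb E[\cosh(xC)\mid D=r]\ge1$ for $0<x<2\pi$. But $\ell(ix)\to\infty$ as $x\uparrow2\pi$, while the other two factors in (13) stay bounded. So $\psi_r(ix)\to0$, a contradiction. This proves Theorem 3.2. ∎

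## C Proof of Theorem 3.4

**Lemma C.1.** *Let $W$ be ancestral, let $j$ be a sink of $W$ with a parent $i$, and put $S=W\setminus\{i,j\}$. Suppose that $X_i$ is a random-coefficient regression on $X_{W\setminus i}$. Then there are affine $\ell_i,\ell_j$ such that $(X_i-\ell_i(X_S),X_j-\ell_j(X_S))$ is an exceptional pair independent of $X_S$.*

*Proof.* Condition on $X_S=s$. For almost every $s$ the pair has a density, $X_j$ is a finite mixture on $X_i$, and $X_i$ is a random-coefficient regression on $X_j$. The laws of the forward slope $B$ and the backward slope $D$ do not depend on $s$. By Theorem 3.2, the conditional pair is exceptional. It remains to control its dependence on $s$.

*Noise.* Fix a slope $b$. Its noise law $g_{b,s}$ mixes the noise laws of those classes $k$ of $X_j$ that have slope $b$ on $X_i$. Each is shifted by $\beta_k^\top s$, where $\beta_k$ is the coefficient vector of that class on $X_S$. The moments of $g_{b,s}$ are thus polynomials in $s$.

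For $s$ in a set of positive measure, the recurrence coefficients $a_n$ and $c_n/n$ of $g_{b,s}$ are affine in $n$. These conditions are rational identities in the moments, so they hold for every $s$. By Fact A.2, every $g_{b,s}$ is infinitely divisible.

Rescale $g_{b,Rs}$ by $1/R$ and let $R\to\infty$. The limit is infinitely divisible and has the finite support $\{\beta_k^\top s\}$, so it is a point mass. This holds for all $s$, so each slope comes from a single class. Its noise therefore depends on $s$ only through a shift.

*Means.* The backward coefficient vector is integrable, because its inner product with $(1,s,x_j)$ is integrable for $(s,x_j)$ in a set of positive measure. Hence the conditional means satisfy

$$m_j(s)=\text{affine}(s)+\mathbb E[B]\,m_i(s),\qquad m_i(s)=\text{affine}(s)+\mathbb E[D]\,m_j(s).$$

The product $\mathbb E[B]\,\mathbb E[D]$ is the squared conditional correlation, which is below $1$. So both means are affine in $s$. We take them as $\ell_i$ and $\ell_j$.

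*Variances.* Scale $X_i$ so that the extreme slope is $1$. The noise of that class fixes $\theta$, $\tau\ge0$ and $\kappa>0$, independently of $s$. By (3) with $n=2$, the conditional variance $v$ of $X_i$ satisfies

$$\frac{v(v+\tau)}{(v+\kappa)(v+\kappa+\tau)}=\frac{\mathbb E[D^2]}{\mathbb E[B^2]}.$$

The left side is strictly increasing in $v$, so $v$ does not depend on $s$. Neither, then, does the centered law of $X_i$. In an exceptional pair the effect has the same mean in every class, so centering the pair also centers each class noise. The law of the centered pair is therefore the same for almost every $s$. ∎

**(1) implies (2).** A sink of $W$ is a random-coefficient regression on the other nodes by its structural equation. For the converse, let $W$ be a minimal ancestral set in which $i$ has a child and $X_i$ is a random-coefficient regression on the rest. Take a sink $j$ of $W$, and put $S=W\setminus\{i,j\}$.

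Suppose that $j$ is not a child of $i$. Substitute its structural equation $X_j=A+B^\top X_S$ into the regression for $X_i$, with the coefficients of that regression drawn independently. This makes $X_i$ a random-coefficient regression on $X_S$, contradicting minimality.

So $j$ is a child of $i$, and Lemma C.1 applies. In particular, $X_i$ is a regression on $X_S$ with independent noise. By minimality, $i$ has no child in $W\setminus j$. Thus $S,i,j$ begins a topological order, and $i\to j$ is exceptional.

**(2) implies (3).** Take a topological order of the graph of a competing model. Its last variable is a random-coefficient regression on the others, so it is a sink of $\mathcal G$. Removing it and repeating shows that the order is topological for $\mathcal G$. The law of $X_j$ given its predecessors depends only on its parents in the competing graph. By Lemma A.1, these include all its parents in $\mathcal G$.

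**(3) implies (1).** Let $i\to j$ be exceptional. By Theorem 3.2, we can generate $X_j$ from $X_S$ first and then set

$$X_i=\ell_i(X_S)+C+D\,(X_j-\ell_j(X_S)).$$

Keeping all other mechanisms gives a random-coefficient model with the same law in which $j$ precedes $i$. ∎

**Proof of Corollary 3.5.** Suppose that $i\to j$ is exceptional, and use Lemma A.1 to match its classes with those of Definition 3.1. A finite Gaussian mixture has an entire moment generating function, so it is neither gamma nor hyperbolic. It is Gaussian only if it has a single component. Hence the edge is of Gaussian type, $i$ is not mixed, and $j$ has one component for each slope $b$ on $X_i$.

That component has variance $v^Y-b^2v^X$. These variances coincide, so all slopes have the same modulus. By Assumption 2 there is only one slope, and $j$ is not mixed either. The claim follows from Theorem 3.4. ∎

## D Proof of Theorem 4.1

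We first show that $\Delta_P(j;R,S)=0$ only if some $\Pi$ fits exactly. Suppose that the distance tends to zero along $\Pi_k$. By the Cramér–Wold theorem, $P_S\otimes\Pi_k\to P_{S\cup j}$ weakly. Since $X_R$ has a density, compactness of the unit sphere gives a $c>0$ with

$$\mathbb P\big(|a+b^\top X_R|\ge c\,\|(a,b)\|\big)\ge\tfrac12\qquad\text{for all }(a,b).$$

Tightness of the fitted responses therefore implies tightness of the $\Pi_k$. Any limit point fits exactly, by the continuous mapping theorem.

The first claim now follows from Theorem 3.4(2). Likewise, let $j$ be a sink of the ancestral set $S\cup j$. By Lemma A.1, $\Delta_P(j;S\setminus i,S)$ is at least $\gamma$ if $i$ is a parent of $j$, and it is zero otherwise.

The preimage of a half-space under $x\mapsto(x,a+b^\top x_R)$ is a half-space, the empty set or the whole space. Averaging over $(a,b)$ gives

$$\mathrm{dist}(\hat P_S\otimes\Pi,\ P_S\otimes\Pi)\le\mathrm{dist}(\hat P,P)\qquad\text{for every }\Pi.$$

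Hence $|\Delta_{\hat P}-\Delta_P|\le2\,\mathrm{dist}(\hat P,P)$ for all arguments simultaneously.

Half-spaces have VC dimension $|V|+1$. By the standard VC bound [Devroye and Lugosi, 2001], $\mathrm{dist}(\hat P,P)\le\varepsilon$ with probability at least $1-\delta$. On this event, zero scores are estimated by at most $2\varepsilon$, and positive scores by at least $\gamma-2\varepsilon>2\varepsilon$. By induction, each round of Algorithm 1 removes a sink, finds its parents, and leaves an ancestral set. ∎

## E Limitations

Finiteness of the true mixture cannot be dropped. If $(X,Y)$ is uniform on the triangle $x,y>0$, $x+y<1$, then $Y=B(1-X)$ and $X=D(1-Y)$ with uniform $B\perp\!\!\!\perp X$ and $D\perp\!\!\!\perp Y$. The marginals belong to none of the three families.

Shared mixing variables also create further exceptions. Add independent fair coins $Z$ and $Z'$ to the two coordinates of a correlated standard Gaussian pair. The result is a model $X\to Y$ in which $Z$ shifts both intercepts. By symmetry it is also a model $Y\to X$, although its marginals are again outside the three families.

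We use Assumption 2 to let one class dominate in high degree. We do not know whether Theorem 3.2 holds without it.
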